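# Generalization without Projections: Tight Linear-Oracle Bounds for Full-Batch Convex Learning and Near-Tight Bounds for Uniform Stability in High Dimension

Claude

*Autonomous unpublished manuscript*

Projection-free training replaces each projection by a linear minimization, in the hope that generalization is unaffected. We determine the worst-case cost of this replacement for convex Lipschitz losses on a bounded convex set of polynomially large dimension. Consider full-batch methods that use $n$ samples and return a feasible point after $T$ linear minimizations. Their optimal excess risk is $\Theta(n^{-1/2}+T^{-1/2})$ for smooth losses and $\Theta(n^{-1/2}+T^{-1/4})$ for nonsmooth losses. Training errors of order $T^{-1}$ and $T^{-1/2}$ are attainable, but every full-batch method that guarantees them has constant worst-case excess risk. For methods with arbitrary access to $n\ge\varepsilon^{-2}$ samples, training error $\varepsilon$ together with optimal uniform stability costs $\varepsilon^{-3}$ and $\varepsilon^{-4}$ linear minimizations, respectively, up to logarithmic factors.

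## 1. Introduction

A training method for devices with limited resources has to meet two demands. Its iterations must be cheap, and the resulting model must perform well on unseen data.

Stochastic gradient descent (SGD) is the usual standard for the second demand. Adam [1] often trains faster, and AdaBound [2] was designed to combine this speed with the generalization of SGD. Under constraints, all three methods need projections. Wang et al. [3] therefore proposed FWAdaBound, which calls a linear minimization oracle (LMO) instead. They state an $O(T^{3/4})$ regret bound and report, from experiments, that generalization survives the removal of the projection.

This report raises a question that is not tied to one algorithm. The standard explanation of why gradient methods generalize is uniform stability [4, 5], and its proof uses the fact that projections are nonexpansive. A linear minimizer is not even continuous. Can some projection-free method nevertheless keep both its training speed and its generalization guarantee?

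We answer this question for convex, 1-Lipschitz, $\beta$-smooth losses on a convex subset of the unit ball. Here $\beta\in[1,\infty]$, and $\beta=\infty$ means that no smoothness is assumed. Put

$$\phi(r)=\min\{\beta r^2,r\},\qquad T_0(\varepsilon)=\min\{\beta/\varepsilon,\ \varepsilon^{-2}\}=\big(\phi^{-1}(\varepsilon)\big)^{-2}. \tag{1}$$

Training error $\varepsilon$ can be reached with $O(T_0(\varepsilon))$ LMO calls. Our lower bounds are worst-case statements about randomized methods with feasible output, in polynomially large dimension. The contributions are the following.

(i) The optimal excess risk of full-batch methods with $T$ LMO calls is $\Theta(n^{-1/2}+\phi(T^{-1/4}))$. Thus, test error $\varepsilon$ costs order $T_0(\varepsilon)^2$ calls. The lower bound permits any number $N$ of gradient calls, and the dimension needs to grow only with $\log N$ (Theorems 7 and 14).

(ii) A full-batch method that guarantees a small training error $\varepsilon$ has worst-case excess risk $\Omega(\phi(\min\{1,\sqrt{T_0(\varepsilon)/T}\}))$. In particular, training with $O(T_0(\varepsilon))$ calls forces constant excess risk, for every sample size. A Frank-Wolfe method matches this bound up to the usual statistical terms (Theorems 7 and 14).

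(iii) For methods with arbitrary access to $n\ge\varepsilon^{-2}$ samples, including minibatches and momentum, training error $\varepsilon$ and the optimal stability $O(1/(\varepsilon n))$ together cost $T_0(\varepsilon)/\varepsilon^2$ calls, up to a factor $O(\log^2(1/\varepsilon))$ (Theorems 8 and 15).

Section 2 discusses earlier work, and Section 3 fixes the notation. Section 4 gives the algorithm and the assumptions. Sections 5 and 6 prove the upper and lower bounds, and Section 7 concludes.

## 2. Related Work

The Frank-Wolfe method reaches training error $\varepsilon$ with $O(\beta/\varepsilon)$ LMO calls [6]. For nonsmooth losses, $O(\varepsilon^{-2})$ calls suffice [7–9]. Matching lower bounds follow from the sparsity of the iterates [6, 7]. Methods that draw fresh samples attain the same counts for the population risk [8, 10], so the full-batch restriction in (i) cannot be removed.

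In online learning, the $T^{3/4}$ regret of Hazan and Kale [11] was recently proved optimal [12–14]. Those proofs use losses that change over time, whereas our training objective is fixed. In fixed dimension, logarithmically many calls suffice for convex minimization [15], so a condition on the dimension is also necessary.

With projections, stability is inexpensive. Regularized empirical risk minimization has training error $O(\varepsilon)$ and stability $O(1/(\varepsilon n))$ [4, 16]. For $\beta=1$, full-batch projected gradient descent has excess risk $O(n^{-1/2}+T^{-1})$ after $T$ steps [5, 17]. Attia and Koren [18] make smooth first-order methods stable while essentially preserving their rates. Our results rule out such a conversion in terms of LMO calls.

The closest lower bound is that of Amir, Carmon, Koren, and Livni [19], which extends [20]. They show that full-batch methods need $\Omega(\varepsilon^{-4})$ gradient calls on nonsmooth problems in high dimension. This already gives the exponent $1/4$ in (i) when $\beta=\infty$ and $N=O(T)$. Their obstruction disappears if the loss is smooth or if gradient calls are plentiful. Ours remains in both cases, because it comes from the feasible set.

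We borrow several devices. Penalizing many nearly orthogonal directions is due to Feldman [21], and encoding the sample in a gradient is used in [22]. Hiding directions by a rotation is classical [23, 24]. The observation that a few altered samples meet every large queried subset also underlies lower bounds for private black-box estimation [25]. The new ingredient is a convex body whose exact LMO confines the learner to one piece selected by the sample.

## 3. Preliminaries

All norms are Euclidean unless marked otherwise, and $\mathbb B$ is the unit ball of $\mathbb R^d$. We write $P_V$ for the orthogonal projector onto a subspace $V$, and $\Gamma_A(q)=\max_{x\in A}\langle q,x\rangle$ for the support function of $A$. The map $\mathrm{clip}_r(x)=x/\max\{1,\|x\|/r\}$ shortens a vector to length at most $r$. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences.

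An instance consists of a feasible set $K$, a loss $f(x;z)$, and a distribution $\mathcal D$. For a sample $S=(z_1,\dots,z_n)$, let

$$F(x)=\mathbb E_{z\sim\mathcal D}f(x;z),\qquad F_S(x)=\frac1n\sum_{i=1}^nf(x;z_i).$$

A method with output $A(S)$ *has training error* $\varepsilon$ if $\mathbb EF_S(A(S))-\min_KF_S\le\varepsilon$ for every instance and every $S$. Its *excess risk* on an instance is $\mathbb EF(A(S))-\min_KF$, where the expectation also covers $S\sim\mathcal D^n$.

## 4. Algorithm Design and Assumptions

### 4.1. Algorithm Design

Algorithm 1 is assembled from known components, and its purpose is to match the lower bounds. If $\beta\le1/\varepsilon$, it is the Frank-Wolfe method on a regularized objective. Otherwise, it is a strongly regularized form of the splitting of Asgari and Neely [9], with two clipped momentum vectors. Each iteration uses one full gradient and one LMO call.

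> **Algorithm 1.** Input: $\varepsilon\in(0,1]$ and $T$. Set $x_0=y_1=u_1=0$.
>
> For $t=1,\dots,T$, with $\alpha_t=2/(t+1)$:
>
> 1. If $\beta\le1/\varepsilon$, set $u_t=\nabla F_S(x_{t-1})+\varepsilon x_{t-1}$.
> 2. Find $v_t\in\arg\min_{v\in K}\langle u_t,v\rangle$. If $u_t=0$, query any direction.
> 3. Set $x_t=(1-\alpha_t)x_{t-1}+\alpha_tv_t$.
> 4. If $\beta>1/\varepsilon$, take $g_t\in\partial F_S(y_t)$ and set
>    - $y_{t+1}=\mathrm{clip}_1\big((1-\alpha_t)y_t+\alpha_t(u_t-g_t)/\varepsilon\big)$,
>    - $u_{t+1}=\mathrm{clip}_2\big((1-\alpha_t)u_t+\alpha_t(v_t-y_t)/\varepsilon\big)$.
>
> Return $x_T$.

Since $\alpha_1=1$, the output belongs to $K$.

### 4.2. Assumptions

The following assumptions apply to all our results.

**Assumption 1.** The set $K\subseteq\mathbb B$ is nonempty, compact, and convex.

**Assumption 2.** Each $f(\cdot;z)$ is convex and 1-Lipschitz on $\mathbb R^d$. Its gradient is $\beta$-Lipschitz if $\beta<\infty$, where $\beta\ge1$.

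**Assumption 3.** A method accesses $K$ through at most $T\ge1$ LMO calls. For a nonzero direction, the LMO returns the lexicographically smallest exact minimizer. The method may use randomness and arbitrary measurable computation. On every instance, its output lies in $K$ almost surely.

The tie-breaking rule is thus fixed in advance and is not chosen by an adversary.

## 5. Convergence Analysis

We begin with two definitions.

**Definition 4.** A method is *full-batch* if it sees $f$ and $S$ only through at most $N$ gradient calls. Such a call takes $x\in\mathbb B$ and returns $F_S(x)$ and the subgradient of $F_S$ at $x$ with least norm. A *general* method is given $f$ and $S$ completely.

**Definition 5.** A method is *$\gamma$-uniformly stable* if
$$|\mathbb Ef(A(S);z)-\mathbb Ef(A(S');z)|\le\gamma$$
for every $K$, $f$, and $z$, and all samples $S,S'$ that differ in one entry.

A $\gamma$-uniformly stable method with training error $\varepsilon$ has excess risk at most $\varepsilon+\gamma$ [4, 5]. The next lemma shows that Algorithm 1 stays close to a stable reference point.

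**Lemma 6.** *Let $T\ge T_0(\varepsilon)$ and $r=\sqrt{T_0(\varepsilon)/T}$. Algorithm 1 has training error $67\varepsilon$. Moreover, there is a point $y_S$ that moves by at most $2/(\varepsilon n)$ when one entry of $S$ changes, and*

$$\|x_T-y_S\|\le67\varepsilon+12r. \tag{2}$$

*If $\beta\le1/\varepsilon$, then $y_S$ minimizes $F_S+\frac\varepsilon2\|\cdot\|^2$ on $K$, and $\|x_T-y_S\|^2\le32r^2$.*

*Proof.* In both cases, $y_S$ will minimize $F_S$ plus an $\varepsilon$-strongly convex function that does not depend on $S$. For neighboring samples, adding the two strong convexity inequalities gives
$$\varepsilon\|y_S-y_{S'}\|^2\le\tfrac2n\|y_S-y_{S'}\|.$$
This is the claimed sensitivity.

Suppose that $\beta\le1/\varepsilon$. The regularized objective is $2\beta$-smooth, so its gap satisfies the Frank-Wolfe recursion $\mathrm{gap}_t\le(1-\alpha_t)\mathrm{gap}_{t-1}+4\beta\alpha_t^2$. By induction, $\mathrm{gap}_T\le16\beta/(T+1)\le16\varepsilon r^2$. The training error is therefore at most $17\varepsilon$, and strong convexity gives the distance bounds.

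Suppose now that $\beta>1/\varepsilon$. For $x\in K$, $y\in\mathbb B$, and $u\in2\mathbb B$, define

$$\mathcal L(x,y,u)=F_S(y)+\tfrac\varepsilon2\|y\|^2+\langle u,x-y\rangle-\tfrac\varepsilon2\|u\|^2,\qquad G(x,y)=\max_{u\in2\mathbb B}\mathcal L(x,y,u).$$

Let $y_S$ minimize $\min_{x\in K}G(x,y)$ over $\mathbb B$.

The update of $y_t$ is a projected subgradient step of size $2/(\varepsilon(t+1))$ on the $\varepsilon$-strongly convex function $\ell_t=\mathcal L(v_t,\cdot,u_t)$. The subgradient has norm at most 4. As in [26], every $y\in\mathbb B$ then satisfies

$$t\big(\ell_t(y_t)-\ell_t(y)\big)\le\tfrac\varepsilon4\Big(t(t-1)\|y_t-y\|^2-t(t+1)\|y_{t+1}-y\|^2\Big)+\tfrac{16}\varepsilon.$$

With the weights $\pi_t=2t/(T(T+1))$, the weighted regret is thus at most $32/(\varepsilon T)$. The same bound holds for the ascent steps in $u$.

Note that $x_T=\sum_t\pi_tv_t$, and let $\bar y=\sum_t\pi_ty_t$. Convexity, the two regret bounds, and the choice of $v_t$ give, for all $x\in K$ and $y\in\mathbb B$,

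$$G(x_T,\bar y)\le\sum_t\pi_t\mathcal L(v_t,y_t,u_t)+\frac{32}{\varepsilon T}\le\sum_t\pi_t\mathcal L(x,y,u_t)+\frac{64}{\varepsilon T}\le G(x,y)+64\varepsilon r^2.$$

Strong convexity yields $\|\bar y-y_S\|\le12r$. Furthermore,
$$G(x_T,\bar y)\ge F_S(x_T)+\|x_T-\bar y\|-2\varepsilon,\qquad G(x,x)\le F_S(x)+\varepsilon/2.$$
Hence $F_S(x_T)-\min_KF_S+\|x_T-\bar y\|\le67\varepsilon$, which proves both remaining claims. □

**Theorem 7.** *For $T\ge T_0(\varepsilon)$, Algorithm 1 has training error $67\varepsilon$ and excess risk at most*

$$C\Big(\varepsilon+\frac1{\varepsilon n}+\phi\big(\sqrt{T_0(\varepsilon)/T}\big)\Big). \tag{3}$$

*With $\varepsilon=\max\{n^{-1/2},\phi(T^{-1/4})\}$, its excess risk is $O(n^{-1/2}+\phi(T^{-1/4}))$.*

*Proof.* By Lemma 6, the stability of the algorithm, and hence its excess risk, is $O(\varepsilon+1/(\varepsilon n)+r)$. If $\beta>1/\varepsilon$, then $r\le\phi(r)+\varepsilon$, and (3) follows.

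For $\beta\le1/\varepsilon$, we must also prove the bound with $\beta r^2$ in place of $r$. Let $x^*$ minimize $F$ on $K$, and put
$$\Delta(x)=F(x)-F(x^*)-\langle\nabla F(x^*),x-x^*\rangle.$$
This function is nonnegative and $\beta$-smooth on $\mathbb R^d$, so $\|\nabla\Delta\|^2\le2\beta\Delta$. Therefore,

$$\Delta(x_T)\le2\Delta(y_S)+\beta\|x_T-y_S\|^2\le2\Delta(y_S)+32\beta r^2.$$

Since $y_S\in K$, its stability gives $\mathbb E\Delta(y_S)\le\mathbb EF(y_S)-F(x^*)\le\varepsilon/2+2/(\varepsilon n)$. Also, $\mathbb E\|\nabla F(x^*)-\nabla F_S(x^*)\|\le n^{-1/2}$, so convexity of $F_S$ gives

$$\mathbb E\langle\nabla F(x^*),x_T-x^*\rangle\le\mathbb E[F_S(x_T)-F_S(x^*)]+2n^{-1/2}\le68\varepsilon+\frac1{\varepsilon n}.$$

Adding these bounds proves (3). Finally, the stated choice of $\varepsilon$ has $T_0(\varepsilon)\le\sqrt T$ by (1), which gives the last claim. □

**Theorem 8.** *For every $\varepsilon\in(0,1]$, some general method has training error $\varepsilon$, is $O(1/(\varepsilon n))$-uniformly stable, and makes $O(T_0(\varepsilon)/\varepsilon^2)$ LMO calls.*

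*Proof.* Draw $n'=\lceil\varepsilon^{-2}\rceil$ entries of $S$ uniformly with replacement. Run Algorithm 1 on them with $T=\lceil T_0(\varepsilon)/\varepsilon^2\rceil$. By Lemma 6, changing one drawn entry moves the output by at most $160\varepsilon$.

The training error on $S$ equals the excess risk for the uniform distribution on $S$, so it is at most $227\varepsilon$. A given index is drawn $n'/n$ times on average, so the stability is at most $320/(\varepsilon n)$. Replacing $\varepsilon$ by $\varepsilon/227$ finishes the proof. □

## 6. Lower Bound Analysis

The hard set is the convex hull of many pieces and a central core. Each piece is a segment whose endpoints are replaced by clouds of vertices, and the sample determines which piece the LMO reaches first. Other pieces could be exposed by a query built from earlier answers. However, such a query also contains the noise of those answers, and this noise favors the current piece.

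We construct sets in $4\mathbb B$ and losses that are 4-Lipschitz and $2\beta$-smooth. Replacing $K$ by $K/4$ and $f(x;z)$ by $f(4x;z)/32$ restores Assumptions 1 and 2. In the present units, errors and stability are therefore multiplied by 32, and gradient calls lie in $4\mathbb B$. We also negate all LMO queries, so that the oracle maximizes.

Let $h(r)=\beta r^2/2$ for $0\le r\le1/\beta$ and $h(r)=r-1/(2\beta)$ beyond that point, with $h(r)=r$ if $\beta=\infty$. Then

$$\phi/2\le h\le\phi,\qquad h(\lambda r)\ge\lambda^2h(r)\quad(0\le\lambda\le1). \tag{4}$$

For a closed convex set $Z$, the function $h(\mathrm{dist}(x,Z))$ is the distance to $Z$ or its Moreau envelope. It is therefore convex, 1-Lipschitz, and $\beta$-smooth.

### 6.1. Construction of the Feasible Set

The first lemma supplies the clouds.

**Lemma 9.** *There is an absolute constant $\kappa\in(0,1]$ with the following property. For every $T$, there are $D,M\le CT$ and vectors $\xi_j=(\xi_j',\xi_j'')\in\mathbb R^D\times\mathbb R^D$, indexed by $j=(\sigma,l)\in\{\pm1\}\times\{1,\dots,M\}$, such that:*

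*(a) $\|\xi_j'\|,\|\xi_j''\|\le2$ for all $j$.*

*(b) $0\in\mathrm{conv}\{\xi_{(\sigma,l)}:l\le M\}$ for each $\sigma$.*

*(c) If $\chi'$ and $\chi''$ each have at most $T$ nonzero entries, and $u=(\sum_j\chi_j'\xi_j',\sum_j\chi_j''\xi_j'')$, then for each $\sigma$,*
$$\max_l\langle u,\xi_{(\sigma,l)}\rangle\ge\frac\kappa T\big(\|\chi'\|_1+\|\chi''\|_1\big).$$

*Proof.* Take $D=C_1T$ for a large integer $C_1$, take $M=2^{17}D$, and give the vectors independent $\mathcal N(0,1/D)$ entries. We use standard Gaussian estimates [27]. Property (a) fails with probability at most $4Me^{-D/2}$.

Any fixed $T$ of the vectors $\xi_j'$ form a matrix with least singular value at least $1/2$, except with probability $e^{-D/32}$. The same holds for the $\xi_j''$. Thus all these matrices have this property, except with probability $2(2eM/T)^Te^{-D/32}$.

For each $\sigma$, symmetrization and contraction give

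$$\mathbb E\sup_{\|u\|=1}\Big|\frac{\sqrt D}M\sum_l\langle u,\xi_{(\sigma,l)}\rangle_+-\frac1{\sqrt{2\pi}}\Big|\le4\sqrt{2D/M}=\frac1{64}.$$

By Markov's inequality, both suprema are at most $1/8$ with probability at least $3/4$. In that case, $\max_l\langle u,\xi_{(\sigma,l)}\rangle\ge\|u\|/(4\sqrt D)$ for all $u$, which implies (b).

For large $C_1$, all these events hold together with positive probability. The vector in (c) then has norm at least $(\|\chi'\|_1+\|\chi''\|_1)/(2\sqrt{2T})$. This proves (c) with $\kappa=1/(8\sqrt{2C_1})$. □

*Parameters.* Put $c_0=\sqrt{\kappa/2}$. Choose $b,\rho\in(0,1]$ and $\tau\in\{b,1\}$, and define $\zeta,\omega,\delta$, so that

$$b\rho=\frac{c_0}{\sqrt T},\qquad\zeta=\frac{\kappa\tau}{2^{14}T},\qquad\omega=\frac1{32n},\qquad\delta=\frac{\zeta\tau\omega^2}{100}. \tag{5}$$

Since $b,\rho\ge c_0/\sqrt T$, we have

$$\delta\le\frac\rho{100},\qquad\frac1\delta\le C(nT)^2,\qquad2\zeta\le\frac{\min\{h(b),h(\rho)\}}{2048}. \tag{6}$$

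For a sufficiently large absolute constant $C$, we assume that

$$d\ge C(nT)^4\big(n+T\log(2T)+\log(N+1)\big), \tag{7}$$

where $N=0$ for general methods.

*Frames.* Split the coordinates into two blocks, $\mathbb R^d=E'\oplus E''$, whose dimensions differ by at most one. Write $x=x'+x''$ accordingly.

The *shared frame* consists of uniformly random orthonormal vectors $s,p,e_1,\dots,e_{2n}\in E'$ and $a\in E''$.

Let $\mathcal W$ be an index set with $2\le|\mathcal W|\le8^n$. Each $w\in\mathcal W$ has a *private frame*, made of a unit vector $o_w\in E'$ and the columns of two isometries $U_w':\mathbb R^D\to E'$ and $U_w'':\mathbb R^D\to E''$. Given the shared frame, the private frames are independent, uniformly random orthonormal families orthogonal to it. Let $V_w$ be the span of the private frame, and let $E_w$ be its span together with the shared frame.

Each $w$ also has a list of *input vectors*. These are prescribed linear combinations of $s,e_1,\dots,e_{2n}$, specified in Sections 6.3 and 6.4. Their span is denoted by $L_w$.

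*Pieces.* Put $p_w=\sqrt{1-\rho^2}\,p+\rho o_w$. For $j=(\sigma,l)$, define

$$v_{w,j}'=s+\sigma p_w+U_w'\xi_j',\qquad v_{w,j}''=\frac{1-\sigma}2\,ba+U_w''\xi_j''.$$

The piece with index $w$ and the core are

$$A_w=\bigcup_j\Big(v_{w,j}'+v_{w,j}''+\zeta(\mathbb B\cap L_w)\Big),\qquad A_{\rm core}=\tfrac18\,\mathrm{conv}\big((\mathbb B\cap E')\cup\tau\mathbb B\big).$$

Finally, let

$$K_w=\mathrm{conv}(A_{\rm core}\cup A_w),\qquad K=\mathrm{conv}\bigcup_wK_w\subseteq4\mathbb B.$$

By Lemma 9(b), $s+p_w\in K_w$.

Every $x\in K_w$ is a convex combination with some weight $\lambda_0$ on the core and weights $\lambda_\pm$ on the points with $\sigma=\pm1$. For any $e\in\mathrm{span}\{e_i\}$ with $\|e\|\le1$, taking inner products gives

$$\begin{aligned}\langle s+e,x\rangle&\le1-\tfrac34\lambda_0+2\zeta,&\|x''\|&\ge b\lambda_--\tau\lambda_0/8,\\\langle p_w,x\rangle&\ge\lambda_+-\lambda_--\lambda_0/8,&\langle o_w,x\rangle&\ge\rho(\lambda_+-\lambda_-)-\lambda_0/8.\end{aligned} \tag{8}$$

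### 6.2. Confinement to One Piece

An *ideal run* for $w$ is a run on $K_w$ in which all information other than the LMO answers is determined by the method's random seed and the input vectors of $w$. At any time in this run, let $R$ be the span of $L_w$ and of the vectors $v_{w,j}',v_{w,j}''$ used in the answers so far.

**Definition 10.** A vector $x$ is *blind* at that time if

- (B1) $\|P_{E_w\cap R^\perp}x\|\le\delta\|x\|$, and
- (B2) $\|P_{V_{\tilde w}}x\|\le\delta\|x\|$ for all $\tilde w\ne w$.

**Lemma 11.** *Fix $w$ and assume (7). With probability at least $1-\rho/400$, the following hold together in an ideal run: all LMO queries and the output are blind, all points of gradient calls satisfy (B2), and any two distinct vectors among the $o_{\tilde w}$ have inner product at most $\delta$.*

*Proof.* Fix the seed. Let $V$ be a uniformly random subspace of dimension $O(n+T)$ in a space of dimension at least $d/4$. By (6), (7), and concentration on the sphere [27], every fixed $x$ satisfies

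$$\Pr\big(\|P_Vx\|>\delta\|x\|\big)\le2e^{-cd\delta^2}. \tag{9}$$

We apply this bound separately in the two blocks.

The run is determined by the shared frame and the private frame of $w$. Conditional on these, (9) applies to each other private frame and each of the at most $T+N+1$ vectors to be tested. This handles (B2). The inner products of the $o_{\tilde w}$ are handled in the same way.

For (B1), note that each answer is an extreme point of $K_w$. It therefore lies in the core or in one of the $2M$ sets that form $A_w$, and it is the lexicographically smallest maximizer over that set. Call the name of this set the *label* of the answer.

Fix a sequence of at most $T$ labels. Replay the method, answering each query from the set with the prescribed label. If necessary, extend the method's rules arbitrarily to inconsistent answers. The next query or output is a function of the input vectors and of the $v_{w,j}',v_{w,j}''$ with listed labels. These vectors are fixed linear combinations of the frames. Conditional on them, $E_w\cap R^\perp$ is a uniformly random subspace of $R^\perp$ in each block, so (9) applies.

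There are at most $(2M+2)^T$ label sequences, and every prefix of the actual run is one of them. A union bound and (7) complete the proof. □

Consider a query $q$, normalized to unit length. By Lemma 9(c), there is a unique representation

$$\bar q:=P_Rq=u+\sum_j\chi_j'v_{w,j}'+\sum_j\chi_j''v_{w,j}'',\qquad u\in L_w, \tag{10}$$

where $j$ ranges over the distinct labels returned so far. Put $H=\max\{\|q'\|,\tau\}$ and $\hat u=u/H$. The next lemma is the main step.

**Lemma 12.** *Suppose that $q$ is blind and $\Gamma_{A_{\tilde w}}(q)\ge\Gamma_{K_w}(q)$ for some $\tilde w\ne w$. Then*

$$\|\hat u\|\le2,\qquad\langle\hat u,s\rangle\ge\frac1{16},\qquad\mathrm{dist}(\hat u,L_{\tilde w})<\omega. \tag{11}$$

*Proof.* Write
$$m=\|\chi'\|_1+\|\chi''\|_1,\qquad\mu=\langle\bar q,p_w\rangle,\qquad\nu=b\langle\bar q,a\rangle.$$
By (10), $|\mu|\le\|\chi'\|_1$ and $|\nu|\le b^2\|\chi''\|_1$. Property (B1) and Lemma 9(c) give

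$$\Gamma_{A_w}(q)\ge\langle\bar q,s\rangle+\frac\nu2+\Big|\mu-\frac\nu2\Big|+\frac{\kappa m}T+\zeta\|P_{L_w}\bar q\|-4\delta. \tag{12}$$

The component of $\bar q$ in $\mathrm{span}\{p,o_w\}$ is $\mu p_w$. Hence its inner product with the shared part $\sqrt{1-\rho^2}\,p$ of $p_{\tilde w}$ is $(1-\rho^2)\mu$. Apply (B1) to the shared part of a point of $A_{\tilde w}$ and (B2) to its private part. This gives

$$\Gamma_{A_{\tilde w}}(q)\le\langle\bar q,s\rangle+\frac\nu2+\Big|(1-\rho^2)\mu-\frac\nu2\Big|+\zeta\|P_{L_{\tilde w}}\bar q\|+8\delta. \tag{13}$$

By (5),

$$\Big|(1-\rho^2)\mu-\frac\nu2\Big|-\Big|\mu-\frac\nu2\Big|\le\frac{\rho^2|\nu|}2\le\frac{\rho^2b^2m}2=\frac{\kappa m}{4T}.$$

The projection of $\bar q$ onto $\mathrm{span}\{s,e_1,\dots,e_{2n}\}$ is $u+(\sum_j\chi_j')s$. Consequently,

$$\|P_{L_w}\bar q\|-\|P_{L_{\tilde w}}\bar q\|\ge\|u\|-\|P_{L_{\tilde w}}u\|-2m,\qquad\|u\|\le\|q'\|+m.$$

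Now subtract (13) from (12), and use the hypothesis together with $\zeta\le\kappa/(8T)$. We obtain

$$4m+\|u\|-\|P_{L_{\tilde w}}u\|\le12\delta/\zeta=0.12\,\tau\omega^2. \tag{14}$$

In particular, $m\le\tau/64$ and $\|u\|\le2H$.

The support function of the core at $q$ is $H/8$. The hypothesis and (13) therefore imply

$$H/8\le\langle u,s\rangle+2m+\zeta+8\delta\le\langle u,s\rangle+H/16.$$

Finally, (14) gives
$$\mathrm{dist}(u,L_{\tilde w})^2\le2\|u\|\big(\|u\|-\|P_{L_{\tilde w}}u\|\big)<H^2\omega^2.$$
Dividing by $H$ proves (11). □

Thus, if a blind query violates (11) for every $\tilde w\ne w$, then $K$ and $K_w$ have the same maximizers for it. Their oracles then return the same point.

### 6.3. Excess Risk of Full-Batch Methods

Take $\tau=1$, and let $\mathcal D$ be uniform on $\{1,\dots,2n\}$. Let $\mathcal W$ consist of the count vectors $w=(w_1,\dots,w_{2n})$ of samples of size $n$. The only input vector of $w$ is

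$$\theta_w=s+\frac1n\sum_iw_ie_i.$$

Define

$$Z_i=\Big\{x:\langle o_w,x\rangle\le\tfrac34\rho\ \text{ for all }w\text{ with }w_i=0\Big\},$$

$$f(x;i)=-\langle s+e_i,x\rangle+h(\|x''\|)+h(\mathrm{dist}(x,Z_i)). \tag{15}$$

The last term penalizes the direction $o_w$ on the examples that do not occur in $w$.

**Lemma 13.** *Assume (7), and run a full-batch method on $K$ with the loss (15). With probability at least $399/400$ over the frames, the sample, and the seed, its output $x$ satisfies one of the following:*

*(A) Both $F_S(x)-\min_KF_S$ and $F(x)-\min_KF$ are at least $h(b)/2048$.*

*(B) $F(x)-\min_KF\ge h(\rho)/2048$.*

*Proof.* Condition on the count vector $w$ of $S$. Run the method on $K_w$ with the last term of (15) removed. The empirical objective is $-\langle\theta_w,x\rangle+h(\|x''\|)$, so this is an ideal run. By Assumption 3, its output lies in $K_w$. We work on the event of Lemma 11 and show first that the real run is identical.

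For $\tilde w\ne w$ and any real $\lambda$,

$$\frac{\sqrt2}n\le\frac{\|w-\tilde w\|}n\le\frac{\|w-\lambda\tilde w\|}n+|1-\lambda|\le\sqrt2\,\|\theta_w-\lambda\theta_{\tilde w}\|.$$

Thus any $\hat u\in L_w$ with $\langle\hat u,s\rangle\ge1/16$ has distance at least $1/(16n)>\omega$ from $L_{\tilde w}$. Condition (11) cannot hold, so the LMO answers agree.

If $i$ occurs in $S$, then $Z_i$ involves only directions $o_{\tilde w}$ with $\tilde w\ne w$. By (B2) and $4\delta<3\rho/4$, every gradient call lies in the interior of $Z_i$. The gradient answers therefore agree as well, and the two runs coincide by induction.

Next, consider $\bar x=s+|\mathcal W|^{-1}\sum_{\tilde w}p_{\tilde w}\in K$. Its inner product with each $o_{\tilde w}$ is at most $\rho(1/2+\delta)$, so it lies in every $Z_i$. Hence $F(\bar x)=F_S(\bar x)=-1$.

At least half of the $2n$ examples are absent from $S$. Since $h$ is nondecreasing and 1-Lipschitz, (8) gives, for $x\in K_w$,

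$$\begin{aligned}F_S(x)+1&\ge\tfrac12\lambda_0+h(b\lambda_-)-2\zeta,\\F(x)+1&\ge\tfrac12\lambda_0+h(b\lambda_-)+\tfrac12h\Big(\rho\big(\lambda_+-\lambda_--\tfrac34\big)_+\Big)-2\zeta.\end{aligned}$$

If $\lambda_0\ge1/32$ or $\lambda_-\ge1/32$, then (4) and (6) give (A). Otherwise, $\lambda_+-\lambda_--3/4\ge1/8$, and they give (B). □

We record a choice of parameters that both remaining theorems use. For $\varepsilon\le2^{-18}$, put

$$\eta=2^{17}\varepsilon,\qquad b=\max\Big\{h^{-1}(\eta),\frac{c_0}{\sqrt T}\Big\},\qquad\rho=\frac{c_0}{b\sqrt T}. \tag{16}$$

Since $h(1)\ge1/2\ge\eta$, both $b$ and $\rho$ lie in $(0,1]$. By (1) and (4),

$$h(b)\ge\eta,\qquad\rho\ge c\min\big\{1,\sqrt{T_0(\varepsilon)/T}\big\}. \tag{17}$$

**Theorem 14.** *Let $d$ satisfy (7), and consider any full-batch method with $T$ LMO calls and $N$ gradient calls.*

*(a) On some instance, its excess risk is at least*
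$$c\Big(n^{-1/2}+\min\big\{\beta T^{-1/2},T^{-1/4}\big\}\Big).$$

*(b) If it has training error $\varepsilon\le2^{-18}$, then on some instance its excess risk is at least*
$$c\,\phi\Big(\min\big\{1,\sqrt{T_0(\varepsilon)/T}\big\}\Big).$$

*Proof.* The output is feasible, so its errors are nonnegative. It suffices to bound the excess risk on average over the frames.

For (a), take $b=\rho=(c_0/\sqrt T)^{1/2}$. Both alternatives of Lemma 13 give $F(x)-\min_KF\ge c\,\phi(T^{-1/4})$. The bound $cn^{-1/2}$ is the classical statistical lower bound, which holds for all methods, already for linear losses on a segment [23]. Taking the worse of the two instances proves (a).

For (b), use (16). The expected training error in the present units is at most $32\varepsilon$. By Markov's inequality, (A) has probability at most $32\varepsilon\cdot2048/h(b)\le1/2$. Hence (B) has probability at least $1/3$, and (4) and (17) finish the proof. □

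### 6.4. Uniform Stability of General Methods

A general method can omit or reweight examples. We now arrange that any query which could reach another piece must involve many of them.

**Theorem 15.** *Let $\varepsilon\le2^{-18}$ and $n\ge\varepsilon^{-2}$, and let $d$ satisfy (7) with $N=0$. If a general method with $T$ LMO calls has training error $\varepsilon$ and is $\gamma$-uniformly stable, then*

$$\gamma\ge c\left(\frac1{\varepsilon n}+\frac{\min\{1,\sqrt{T_0(\varepsilon)/T}\}}{\varepsilon^2n\log(2T)}\right). \tag{18}$$

*In particular, $\gamma=O(1/(\varepsilon n))$ requires $T=\Omega\big(T_0(\varepsilon)/(\varepsilon^2\log^2(1/\varepsilon))\big)$.*

*Proof.* For the first term, take the segment $[-1,1]$ and the loss $-zx$. Compare a sample with $\lceil4\varepsilon n\rceil$ ones and otherwise zeros to its negative. The mean outputs are at least $3/4$ and at most $-3/4$, respectively. Hence $\lceil4\varepsilon n\rceil\gamma\ge3/2$.

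For the second term, use (16) with $\tau=b$ and $\mathcal W=\{1,2\}$. The loss is

$$f(x;z)=-\langle z,x\rangle+h(\|x''\|),\qquad z\in2\mathbb B,$$

which does not depend on the frames. Independently of the frames, draw a uniformly random set $I\subseteq\{1,\dots,n\}$ of size

$$k=\min\big\{n,\ \lceil2^{12}\eta^2n\log(400T/\rho)\rceil\big\}\le C\varepsilon^2n\log(2T).$$

Let $S_1=(\eta s+e_i)_{i\le n}$. Obtain $S_2$ by replacing $e_i$ with $e_{n+i}$ for $i\in I$. The input vectors of $w$ are the entries of $S_w$, so the run on $(K_w,S_w)$ is an ideal run.

*Step 1: both runs are confined.* The ideal run for $w=1$, including the vectors $\hat u$ of its queries, does not depend on $I$. Suppose that $\hat u=\sum_i\psi_i(\eta s+e_i)$ satisfies the first two conditions of (11). Then $\|\psi\|\le2$ and $\sum_i\psi_i\ge1/(16\eta)$.

Let $J=\{i:\psi_i\ge\omega\}$. The indices outside $J$ contribute at most $1/32\le1/(32\eta)$ to this sum. By the Cauchy-Schwarz inequality, $|J|\ge(64\eta)^{-2}$.

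For $i\in I$, the vector $e_i$ is orthogonal to $L_2$. The third condition of (11) therefore requires $I\cap J=\emptyset$. This is impossible if $k=n$. Otherwise, its probability is at most $e^{-k|J|/n}\le\rho/(400T)$.

By Lemmas 11 and 12, the real run on $(K,S_1)$ equals the ideal run and has a blind output, except with probability $\rho/200$. The same holds for $S_2$, because exchanging the private frames and swapping $e_i$ with $e_{n+i}$ for $i\in I$ preserves the joint distribution. Let $\mathcal G$ be the event that both statements hold. Then $\Pr(\mathcal G^c)\le\rho/100$.

*Step 2: training forces correlation with $p_1$.* Let $x\in K_1$ be the ideal output for $S_1$, and put
$$X=\frac{F_{S_1}(x)+\eta}\eta+2\zeta.$$
Since $F_{S_1}(s+p_1)=-\eta$, the training guarantee on $K_1$ gives $\mathbb EX\le32\varepsilon/\eta+2\zeta\le1/64$.

The vector $e=(\eta n)^{-1}\sum_{i\le n}e_i$ has norm at most one. Thus (4), (8), and $h(b)\ge\eta$ imply

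$$X\ge\tfrac34\lambda_0+(\lambda_--\lambda_0/8)_+^2,$$

$$\langle p_1,x\rangle\ge1-2(\lambda_--\lambda_0/8)-\tfrac{11}8\lambda_0\ge1-2\sqrt X-2X.$$

Jensen's inequality yields $\mathbb E\langle p_1,x\rangle\ge1/2$.

*Step 3: the outputs are separated.* Let $x_1$ and $x_2$ be the real outputs on $S_1$ and $S_2$. The vector $o_1-\rho p_1$ has norm at most one and lies in $E_1\cap R^\perp$ for the first run. On $\mathcal G$, property (B1) for $x_1=x$ and property (B2) for $x_2$ give

$$\langle o_1,x_1-x_2\rangle\ge\rho\langle p_1,x\rangle-8\delta.$$

All outputs have norm at most 4. Therefore,

$$\mathbb E\langle o_1,x_1-x_2\rangle\ge\rho/2-8\delta-12\Pr(\mathcal G^c)\ge\rho/4.$$

Fix frames and a set $I$ for which the expectation over the seed alone is at least $\rho/4$. The two samples differ in $k$ entries, so stability on $K$ gives
$$|\mathbb Ef(x_1;z)-\mathbb Ef(x_2;z)|\le32k\gamma\qquad\text{for }z=\pm o_1.$$
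Subtracting the two differences cancels the terms with $h$ and shows that $\rho/4\le32k\gamma$. Together with (17) and the bound on $k$, this proves (18).

Finally, $\gamma=O(1/(\varepsilon n))$ forces $\min\{1,\sqrt{T_0(\varepsilon)/T}\}=O(\varepsilon\log(2T))$. If $T\le\varepsilon^{-4}$, then $\log(2T)=O(\log(1/\varepsilon))$, and the last claim follows for small $\varepsilon$. If $T>\varepsilon^{-4}$, it is immediate. □

**Remark 16.** Let $\beta=1$, fix $\Lambda\ge1$, and let $T$ be large. Theorem 14(b) says that a full-batch guarantee of training error $\Lambda/T$ forces worst-case excess risk at least $c/\Lambda$. The same conclusion holds for training error $\Lambda/\sqrt T$ when $\beta=\infty$. After rescaling, the hard set lies between $\mathbb B/32$ and $\mathbb B$, so the effect is not caused by a thin feasible set.

**Remark 17.** The lower bounds allow any momentum, adaptive learning rate, or clipping rule, provided that the output is feasible. The coordinate-wise step of FWAdaBound [3] does not ensure feasibility on a general set, so the bounds apply to its feasible variants. Theorem 15 concerns stability and does not assert that minibatch methods overfit. None of our results contradicts the experiments in [3], which concern particular nonconvex models.

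## 7. Conclusion

For convex Lipschitz learning in high dimension, replacing projections by linear minimizations has a worst-case cost in generalization. Full-batch methods need order $T_0(\varepsilon)^2$ calls for test error $\varepsilon$, and those that train with $O(T_0(\varepsilon))$ calls overfit by a constant on some instance. With arbitrary access to at least $\varepsilon^{-2}$ samples, the stability of regularized empirical risk minimization costs $T_0(\varepsilon)/\varepsilon^2$ calls, up to logarithmic factors. The logarithmic gap in the stability bound and the smallest dimension in which these effects occur remain open.
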